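# The Noise Threshold and Coverage Exponent of Batched Private DNA Sequencing

Claude

*Autonomous unpublished manuscript*

**Abstract.** DNA samples can be hidden from a sequencing laboratory by mixing them with samples of "noise individuals" whose genomes are already known. We determine how many noise individuals this requires, and the exponent of the required coverage, when clients are sequenced in batches. Genomes are drawn independently from a known distribution on a fixed set of loci, with arbitrary dependence between loci. Mixing proportions are public and exact, and read noise is additive and Gaussian.

We show that the threshold for reliable sequencing with vanishing leakage is $\rho^*=\mu_+/\mu_-$ noise individuals per client, where $\mu_+$ and $\mu_-$ are two extremal entropies per dimension defined by linear functions of the genome. With $\rho>\rho^*$ noise individuals per client, the least coverage that brings leakage and error down to $\epsilon$ is $\epsilon^{-\rho/(\rho-\rho^*)+o(1)}$. If each client need only be protected separately, both statements hold with $\rho+1$ in place of $\rho$. For long genomes that form a stationary binary Markov chain with positive transition probabilities, the thresholds for joint and separate protection are one and zero, and batches of size logarithmic in the genome length suffice.

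## I. Introduction

A laboratory that sequences a person's DNA learns that person's genotype at every site it reads. Encrypting the results does not help, because the disclosure happens when the sample is handed over. Gholami, Maddah-Ali and Motahari [2], [3] proposed a physical remedy. A trusted collector, Alice, mixes her clients' samples with those of individuals whose genomes she knows. The laboratory reads the mixtures, and Alice subtracts the known contribution.

Mazooji, Dong and Shomorony [1] showed that the resulting privacy depends delicately on the mixing proportions. For one client, one locus and a noiseless observation, they proved a lower bound on the leakage and found proportions that come close to it numerically. They left correlated loci, sequencing noise and the cost of reliable reconstruction for future work.

These issues lead to a basic question: what does private sequencing cost? There are two resources. Noise individuals play the role of a secret key, and each of them must have been sequenced before. Coverage is the number of reads that Alice pays for.

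By analogy with the one-time pad, one might expect one noise individual per client to suffice. However, Alice cannot choose a separate code for each locus. A mixture applies the same proportions to the entire genome. The proportions must be rich enough to resolve its most variable part, and the noise must then hide its least variable part under those same proportions.

We show that this conflict determines the answer. Let $G$ be a random genome. For a subspace $V$ of the space spanned by the differences of possible genomes, let $G/V$ be the coset of $V$ that contains $G$. For any fixed genome distribution, the threshold number of noise individuals per client is

$$
\rho^*=\frac{\mu_+}{\mu_-},\qquad
\mu_+=\max_{\dim V>0}\frac{H(G\mid G/V)}{\dim V},\qquad
\mu_-=\min_{\operatorname{codim}V>0}\frac{H(G/V)}{\operatorname{codim}V}. \tag{1}
$$

Under Gaussian read noise, the same number determines the exponent of the optimal coverage above the threshold. Our converse allows any batch size, any number of mixtures, any real proportions and any allocation of reads. It is matched by random integer proportions.

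## II. Problem Setting and Preliminaries

A genome is a random row vector $G\in\mathbb Z^L$ whose law $P$ has finite support $\mathcal G$, with $|\mathcal G|\ge2$. This includes haploid genotypes in $\{0,1\}^L$ and diploid genotypes in $\{0,1,2\}^L$, with arbitrary linkage disequilibrium.

There are $M$ clients and $K$ noise individuals. Their genomes $X_1,\dots,X_M,Z_1,\dots,Z_K$ are i.i.d. with law $P$, and form the rows of matrices $X$ and $Z$.

A *scheme* specifies $M$, $K$ and $T$ mixtures. Mixture $t$ has nonnegative proportions $\alpha_{ti},\beta_{tk}$ that sum to one, and is read at depth $n_t>0$. Its exact composition and its reading are

$$
Y_t=\sum_{i=1}^M\alpha_{ti}X_i+\sum_{k=1}^K\beta_{tk}Z_k,
\qquad R_t=Y_t+\frac{N_t}{\sqrt{n_t}},
$$

where the $N_t$ are independent standard Gaussian vectors. The *coverage* is $n=\frac1M\sum_t n_t$. A single laboratory receives all the mixtures and knows the scheme. The model of [1] is the case $M=T=L=1$ with $Y$ observed exactly.

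Alice estimates $X$ from $(R,Z)$. Her *error* is $\frac1M\sum_i\Pr(\hat X_i\ne X_i)$. We consider two measures of *leakage*, indexed by $\lambda\in\{0,1\}$:

$$
\text{joint }(\lambda=0):\ \ \frac1M I(X;Y),
\qquad
\text{individual }(\lambda=1):\ \ \frac1M\sum_{i=1}^M I(X_i;Y).
$$

The first follows [2], [3]. The second is the metric of [1] averaged over the clients. Neither is divided by $L$.

An *$\epsilon$-scheme* has error and leakage at most $\epsilon$. For $\rho>0$, let $n^*(\rho,\epsilon)$ be the infimum of the coverage over $\epsilon$-schemes with $K\le\rho M$. It is $\infty$ if there are none.

Measuring leakage on $Y$ protects against a laboratory that sequences more deeply than it was asked to. One could instead measure it on $R$, which gives a smaller value. We prove achievability for $Y$ and the converses for $R$, so our theorems hold under either convention.

We now make (1) precise. Let $\mathcal D=\mathcal G-\mathcal G$, let $\Lambda$ be the lattice generated by $\mathcal D$, and let $d$ be its rank. In (1), $V$ ranges over subspaces of $\operatorname{span}\Lambda$, and $\operatorname{codim}V=d-\dim V$. Replacing $V$ by $\operatorname{span}(V\cap\mathcal D)$ preserves the partition of $\mathcal G$ into cosets and does not increase the dimension. Hence both extrema are attained among the finitely many subspaces spanned by subsets of $\mathcal D$, and

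$$0<\mu_-\le H(G)/d\le\mu_+ .$$

Translating $G$ changes the observations by known constants, so we assume that $0\in\mathcal G$. Then $G\in\Lambda$.

**Notation:** Logarithms are natural. We write $h_2$ for the binary entropy in bits, and $\|\xi\|_{\mathbb T}$ for the distance from $\xi$ to the nearest integer. Throughout, $\sigma=\rho+\lambda$.

## III. Main Results

Our first result identifies the number of noise individuals that privacy requires.

**Theorem 1.** *Fix $P$, $\lambda$ and $\rho>0$. If $\rho+\lambda>\rho^*$, then $\epsilon$-schemes with $K\le\rho M$ exist for every $\epsilon>0$. If $\rho+\lambda<\rho^*$, then for some $\epsilon>0$ there is no such scheme, whatever the batch size and coverage.*

Our second result gives the coverage above the threshold.

**Theorem 2.** *Fix $P$, $\lambda$ and $\rho>0$ with $\rho+\lambda>\rho^*$. Then*

$$
\lim_{\epsilon\to0}\frac{\log n^*(\rho,\epsilon)}{\log(1/\epsilon)}
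=\frac{\rho+\lambda}{\rho+\lambda-\rho^*}. \tag{2}
$$

*Every larger exponent is achieved with $M=O(\log(1/\epsilon))$ clients and a number of mixtures that does not depend on $\epsilon$.*

By monotonicity in $\rho$, the limit in (2) is infinite when $\rho+\lambda=\rho^*$. Two examples show how the threshold behaves.

*Independent loci.* Suppose that the loci are independent and binary, with minor allele frequencies $p_s\in(0,1/2]$. Lemma 6 in the appendix bounds both ratios in (1), and coordinate subspaces attain the bounds. This gives

$$\rho^*=\frac{h_2(\max_s p_s)}{h_2(\min_s p_s)}.$$

Any single locus has $\rho^*=1$. Two loci with frequencies $0.5$ and $0.05$ together have $\rho^*\approx3.49$.

*Linked loci.* Suppose that $G_1$ is a fair bit and $G_2$ is obtained by flipping it with probability $\delta\in(0,1/2]$. For the lines spanned by $(1,0)$, $(0,1)$, $(1,1)$ and $(1,-1)$, the values of $H(G\mid G/V)$ in bits are $h_2(\delta)$, $h_2(\delta)$, $1-\delta$ and $\delta$. Since $H(G)=1+h_2(\delta)$ bits,

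$$\rho^*=\max\left\{1,\ \frac{1-\delta}{h_2(\delta)+\delta}\right\}.$$

Thus linkage does not raise the threshold until $\delta$ falls below about $0.17$. The threshold then grows without bound as $\delta\downarrow0$.

Theorems 1 and 2 keep $L$ fixed. The next result allows the genome to be exponentially longer than the batch size.

**Theorem 3.** *Let $G$ consist of $L$ consecutive states of a fixed stationary binary Markov chain with positive transition probabilities. Suppose that $\rho>0$ and $\rho+\lambda>1$. There is a constant $C$ such that, for all $L\ge C$ and $\epsilon\in(0,1/2)$, there is an $\epsilon$-scheme with*

$$K\le\rho M,\qquad M\le C\log(L/\epsilon),\qquad T\le C,\qquad n\le(L/\epsilon)^C .$$

*For joint leakage and $\rho<1$, there is an $\epsilon>0$ such that no $\epsilon$-scheme with $K\le\rho M$ exists for any $L$.*

## IV. Connection to Prior Work

The scheme of [2] uses equal proportions and several non-colluding laboratories. The scheme of [3] uses one laboratory, $K=M$, and proportions that are powers of two. It assumes that the noise individuals have independent uniform alleles. Its leakage is at most $1/M$ bits per client and locus, and its coverage is exponential in $M$. Both papers give sufficient conditions for particular schemes with independent loci.

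When all alleles are independent and uniform, our results place [3] exactly at the threshold. At that ratio, no scheme has coverage polynomial in $1/\epsilon$. Doubling the number of noise individuals reduces the coverage to $\epsilon^{-2+o(1)}$.

The lower bound of [1] implies that a lone client needs $K\to\infty$ for vanishing leakage. Theorem 1 shows that this cost can be shared. At a single locus, any positive number of noise individuals per client makes the individual leakage vanish. The general idea that messages can mask one another appears in secure multiplex coding [5].

The two quantities in (1) have finite-field precedents in the work of Lalitha et al. [4] on distributed computation of subspaces. They showed that the analogue of $\mu_+$ is the rate needed to compress correlated sources with a common matrix. They also constructed a chain of subspaces whose extreme entropy slopes are the analogues of $\mu_-$ and $\mu_+$. Our Lemma 3 is an integer version of their achievability result. The new parts here are the privacy converse, the matching smoothing estimate, and the resulting threshold and coverage exponent.

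Hiding a signal under real addition is also studied in cooperative jamming [6], where the helper can encode its signal. Smoothing by random integer combinations appears, for discrete Gaussian inputs, in [7]. Our converse uses the entropy inequality for sums of Kaimanovich and Vershik [8]. The mechanisms of [9] hide correlated genotypes, but operate on data that have already been sequenced.

## V. Proof of the Converse in Theorems 1 and 2

The idea is that noise which hides one batch of clients also hides the sum of many independent batches. Such a sum is smooth on a lattice, so it hides every integer input of moderate size. The entropy of the noise therefore limits the information that the client proportions can carry for *every* such input.

Consider an $\epsilon$-scheme with $K\le\rho M$ and leakage measured on $R$. Fix $\gamma\in(0,1)$. In this section, $C$ denotes constants that depend only on $P$ and $\rho$. All statements hold for $\epsilon$ below a bound that depends only on $P$, $\rho$ and $\gamma$.

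Put $A=(\sqrt{n_t}\,\alpha_{ti})$ and $B=(\sqrt{n_t}\,\beta_{tk})$. After rescaling the rows of $R$,

$$R=AX+BZ+N,\qquad \|A\|_F^2+\|B\|_F^2\le nM. \tag{3}$$

For independent $U$ and $W$, write $\Delta(U\mid W)=I(U;U+W)$. Adding an independent variable to $W$ cannot increase this quantity. For independent $U,U',W$, the chain rule gives

$$\Delta(U+U'\mid W)=\Delta(U\mid U'+W)+\Delta(U'\mid W), \tag{4}$$

and consequently

$$\Delta(U\mid W)\le\Delta(U+U'\mid W)\le\Delta(U\mid W)+\Delta(U'\mid W). \tag{5}$$

Choose a subspace spanned by differences that attains $\mu_-$, and let $\ell$ be its codimension. There is a linear map $\phi:\mathbb R^L\to\mathbb R^\ell$ with $\phi(\Lambda)=\mathbb Z^\ell$ whose kernel in $\operatorname{span}\Lambda$ is this subspace. Thus $H(\phi G)=\ell\mu_-$. Let $c_0$ be the operator norm of $\phi$. For a random vector $D\in\mathbb Z^M$, define

$$F(D)=\Delta(AD\mid c_0N_0),$$

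where $N_0$ is an independent standard Gaussian vector in $\mathbb R^T$.

**Lemma 1.** *If every entry of $D\in\mathbb Z^M$ has variance at most $\gamma^2/\epsilon$, then $F(D)\le(\sigma\mu_-+C\gamma)M$.*

*Proof.* Let $\bar X,\bar Z,\bar N$ be obtained by applying $\phi$ to the rows of $X,Z,N$. Set

$$W_0=B\bar Z+\lambda A\bar X,\qquad W=W_0+\bar N .$$

Then $H(W_0)\le\sigma M\ell\mu_-$. We claim that an independent copy $\bar X'$ of $\bar X$ satisfies

$$\Delta(A\bar X'\mid W)\le\epsilon M. \tag{6}$$

For $\lambda=0$ this is data processing. For $\lambda=1$, let $A_i$ be column $i$ of $A$. By (5), and by removing an independent summand from $W$,

$$
\Delta(A\bar X'\mid W)\le\sum_i\Delta(A_i\bar X_i'\mid W-A_i\bar X_i)\le\sum_i I(X_i;R)\le\epsilon M .
$$

Let $S$ be the sum of $m=\lceil\gamma/\epsilon\rceil$ fresh independent copies of $\bar X$. By (5) and (6), $\Delta(AS\mid W)\le2\gamma M$. By (4) and (5),

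$$\Delta(AS\mid\bar N)\le\Delta(AS\mid W)+\Delta(W_0\mid\bar N)\le(2\gamma+\sigma\ell\mu_-)M. \tag{7}$$

Let $\bar D\in\mathbb Z^{M\times\ell}$ have independent copies of $D$ as its columns. The same two relations and data processing give

$$\Delta(A\bar D\mid\bar N)\le\Delta(\bar D\mid S)+\Delta(AS\mid\bar N). \tag{8}$$

The rows of $S$ are independent, so

$$\Delta(\bar D\mid S)\le\sum_i\big[H(\bar D_i+S_i)-H(S_i)\big].$$

Let $\Sigma_0\succ0$ be the covariance of $\phi G$. The covariance of $\bar D_i$ is at most $\gamma mI$. Adding a uniform point of the unit cube and using the Gaussian entropy bound, we obtain

$$H(\bar D_i+S_i)\le\tfrac12\log\det\!\big(2\pi e\,[m\Sigma_0+(\gamma m+1)I]\big).$$

In the other direction,

$$H(S_i)\ge\tfrac12\log\det(2\pi e\,m\Sigma_0)-o(1)\qquad(m\to\infty).$$

To see this, note that the differences of the support of $\phi G$ generate $\mathbb Z^\ell$. Let $f_m$ be the density of $S_i$ plus a uniform point of the unit cube, centered and divided by $\sqrt m$. By the lattice local limit theorem [10, Section 22], $f_m$ converges uniformly to the Gaussian density with covariance $\Sigma_0$. Fatou's lemma applied to $f_m\log(C/f_m)\ge0$ gives the bound.

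It follows that $\Delta(\bar D\mid S)\le C\gamma M$. Finally, the rows of $\bar N$ are independent Gaussian vectors with covariance at most $c_0^2I$. Hence $\Delta(A\bar D\mid\bar N)\ge\ell F(D)$. Combining this with (7) and (8) proves the lemma. ∎

Reliability gives a bound in the opposite direction.

**Lemma 2.** *There is a random $U\in\mathbb Z^M$, with independent entries bounded by $C$ in absolute value, such that $F(U)\ge(\mu_+-\gamma)M$.*

*Proof.* Let $V$ be spanned by differences and attain $\mu_+$. Let $v_1,\dots,v_k$ be a basis of the lattice $\Lambda\cap V$. Since $Z$ is independent of $(X,N)$, Fano's inequality applied to each client gives $H(X\mid AX+N)\le\gamma M$. Thus

$$I(X;AX+N\mid X/V)\ge(k\mu_+-\gamma)M,$$

where cosets are taken row by row.

Condition on a value of $X/V$ for which the information is at least this large. The rows of $X$ remain independent, and we can write

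$$X=x^0+\sum_{j=1}^kU^{(j)}v_j .$$

Here $x^0$ is fixed, and each column vector $U^{(j)}\in\mathbb Z^M$ has independent bounded entries.

Choose a positive integer $q$ with $(c_0/q)^2\sum_jv_j^{\mathsf T}v_j\preceq I$. Then $AX+N$ can be simulated from the $k$ observations $AU^{(j)}+(c_0/q)N_0^{(j)}$, whose noises are independent. Therefore

$$(k\mu_+-\gamma)M\le\sum_{j=1}^kF(qU^{(j)}).$$

Take $U=qU^{(j)}$ for the best $j$. ∎

We now combine the lemmas. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the singular values of $A$, with left and right singular vectors $u_j$ and $w_j$. Suppose that exactly $\tau M$ of them are at least $\gamma$, so that $\tau\le1$.

Let $\Xi$ be independent of $U$, with i.i.d. centered Gaussian entries of variance $\gamma^2/(4\epsilon)$. The vector $D=U+\lfloor\Xi\rfloor$ satisfies the hypothesis of Lemma 1. With $O=AD+c_0N_0$, equation (4) gives

$$F(D)=F(U)+I(\Xi;O).$$

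The entries of $D-\Xi$ are independent and bounded. For $j\le\tau M$, the statistic $u_j^{\mathsf T}O/\kappa_j$ therefore estimates $w_j^{\mathsf T}\Xi$ with error variance at most $C/\gamma^2$. The variables $w_j^{\mathsf T}\Xi$ are independent and Gaussian, so each contributes at least $\frac12\log(\gamma^4/(C\epsilon))$ to $I(\Xi;O)$. Lemmas 1 and 2 yield

$$\mu_++\frac\tau2\log\frac{\gamma^4}{C\epsilon}\le\sigma\mu_-+C\gamma. \tag{9}$$

If $\sigma\mu_-<\mu_+$, this is impossible for small $\gamma$ and $\epsilon$. This proves the converse in Theorem 1.

To bound the coverage, choose a locus whose genotype has variance $\nu>0$. Let $x$ and $y$ be the corresponding columns of $X$ and $R$. The covariance of $y$ is $\Sigma=\nu(AA^{\mathsf T}+BB^{\mathsf T})+I$. Comparison with the best linear estimator, followed by Pinsker's inequality, gives

$$\nu^2A_i^{\mathsf T}\Sigma^{-1}A_i\le\operatorname{Var}(\mathbb E[x_i\mid y])\le C\,I(X_i;R).$$

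Under either leakage measure, $\sum_iI(X_i;R)\le\epsilon M$, because the clients are independent. Hence $\|\Sigma^{-1/2}A\|_F^2\le C\epsilon M$. By Cauchy–Schwarz and (3),

$$
\sum_{j\le\tau M}\kappa_j=\sum_{j\le\tau M}u_j^{\mathsf T}Aw_j
\le\Big(\sum_{j\le\tau M}u_j^{\mathsf T}\Sigma u_j\Big)^{1/2}\|\Sigma^{-1/2}A\|_F
\le CM\sqrt{\epsilon(n+1)}. \tag{10}
$$

The Gaussian entropy bound gives $F(U)\le\sum_j\log(1+C\kappa_j)$. The singular values below $\gamma$ contribute at most $C\gamma M$ to this sum. For small $\gamma$, Lemma 2 then forces $\tau>0$. Jensen's inequality and (10) give

$$\mu_+-C\gamma\le\tau\log\Big(1+\frac{C\sqrt{\epsilon(n+1)}}{\tau}\Big)
\le\tau\log\frac C\tau+\frac\tau2\log^+\!\big(\epsilon(n+1)\big). \tag{11}$$

By (9), $\tau\to0$ as $\epsilon\to0$, uniformly over schemes. So (9) and (11) imply

$$\tau\log\frac1\epsilon\le2(\sigma\mu_--\mu_+)+C\gamma,
\qquad \tau\log\big(\epsilon(n+1)\big)\ge2\mu_+-C\gamma .$$

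Divide the second inequality by the first, let $\epsilon\to0$, and then let $\gamma\to0$. For $\sigma>\rho^*$ we obtain

$$\liminf_{\epsilon\to0}\frac{\log n^*(\rho,\epsilon)}{\log(1/\epsilon)}
\ge1+\frac{\mu_+}{\sigma\mu_--\mu_+}=\frac{\sigma}{\sigma-\rho^*}.$$

This proves the converse in Theorem 2. ∎

## VI. Proof of Achievability in Theorems 1 and 2

Fix rates $0<r_a<r_b$ and a number of mixtures $T$. Put

$$K=\lfloor\rho M\rfloor,\qquad a=\lceil e^{r_aM/T}\rceil,\qquad b=\lceil e^{r_bM/T}\rceil,\qquad J=\lfloor b/a\rfloor .$$

From now on, $A\in\mathbb Z^{T\times M}$ and $B\in\mathbb Z^{T\times K}$ have independent entries, uniform on $\{1,\dots,a\}$ and $\{1,\dots,b\}$ respectively. We call these entries *weights*. The proportions are obtained by normalizing the rows of $[A\ B]$, so $Y$ is equivalent to $AX+BZ$.

We let $M\to\infty$. Constants $C$ and exponents in $M^{O(1)}$ may depend on all fixed parameters, including $T$. Constants $c>0$ **do not depend on $T$**.

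**Lemma 3.** *If $r_a>\mu_+$, then $X$ can be recovered from $AX$ with probability of failure at most $Ce^{-cM}$, averaged over $A$.*

*Proof.* Fix $0<\delta<r_a-\mu_+$. Call $x\in\mathcal G^M$ typical if

$$\Pr(X=x\mid X/V=x/V)\ge e^{-M(\mu_+\dim V+\delta)}$$

for every subspace $V$ spanned by differences. By Hoeffding's inequality, $X$ is typical except with probability $Ce^{-cM}$. The decoder looks for a unique typical $x'$ with $Ax'=AX$.

For given $x$ and $V$, at most $e^{M(\mu_+\dim V+\delta)}$ typical matrices $x'$ have $x'/V=x/V$. If the rows of $x-x'$ span $V\ne0$, then

$$\Pr(Ax=Ax')\le a^{-T\dim V}\le e^{-Mr_a\dim V}.$$

A union bound over $x'$ and $V$ completes the proof. ∎

The main step is to show that the noise is nearly invariant under the shifts caused by the clients. We allow side information, which will be needed in Section VII. Write

$$\mathsf d^2(f,f')=\sum_w\big(\sqrt{f(w)}-\sqrt{f'(w)}\big)^2$$

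for the squared Hellinger distance.

Let $(G,\Omega)$ be a finite-valued pair with $G\in\mathbb Z^d$. Assume that $G$ has the same support $\mathcal G$ given every value of $\Omega$, and that $\mathcal D=\mathcal G-\mathcal G$ generates $\mathbb Z^d$. Assume also that

$$H(G/V\mid\Omega)\ge\mu\,(d-\dim V)\quad\text{for every subspace }V\subseteq\mathbb R^d. \tag{12}$$

Take i.i.d. copies $(g_i,\omega_i)$ of this pair in two classes. The class $I_b$ has $K$ members, whose weights are uniform on $\{1,\dots,b\}$. The class $I_a$ has $\lambda(M-1)$ members, whose weights are uniform on $\{1,\dots,a\}$. Let $W\in\mathbb Z^{T\times d}$ be the matrix of the $T$ weighted sums of the $g_i$. Let $Q$ be its law given the weights and $\omega=(\omega_i)$.

**Lemma 4.** *Suppose that $\lambda\mu\le r_a<r_b<\sigma\mu$, and fix a sufficiently large $T$. Then, uniformly over deterministic $v\in\mathbb Z^{T\times d}$ with $\|v\|_\infty\le CMa$,*

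$$\mathbb E\,\mathsf d^2\big(Q,\,Q(\cdot+v)\big)\le M^{O(1)}J^{-2},$$

*where the expectation is over the weights and $\omega$.*

*Proof.* We first discard an atypical event. Consider the finitely many groups $\Gamma$ generated by subsets of $\mathcal D$, and put $H_\Gamma=H(G/\Gamma\mid\Omega)$. By (12), $H_\Gamma\ge\mu(d-\operatorname{rank}\Gamma)$. There is also an $\eta>0$ such that $H_\Gamma\ge\eta$ whenever $\Gamma\ne\mathbb Z^d$.

Fix $\delta>0$ with $2\delta<\min\{\rho\eta,\ \sigma\mu-r_b\}$. Call $(g,\omega)$ typical if, for every such $\Gamma$ and each class $I\in\{I_a,I_b\}$,

$$\prod_{i\in I}\Pr(G\in g_i+\Gamma\mid\Omega=\omega_i)\le e^{-|I|H_\Gamma+\delta M}. \tag{13}$$

Let $f\le Q$ be the part of $Q$ that comes from typical configurations. By Hoeffding's inequality,

$$\mathbb E\,\mathsf d^2(Q,f)\le\mathbb E\|Q-f\|_1\le Ce^{-cM}. \tag{14}$$

Next we bound the finite differences of $f$. Write $\nabla f(w)=f(w+v)-f(w)$, and let $j\in\{2,3\}$. The support of $\nabla^jf$ has at most $M^{O(1)}b^{Td}$ points. Apply Cauchy–Schwarz and Parseval's identity, expand $|\hat f|^2$, and average over the weights. For each fixed $\omega$, this gives

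$$\mathbb E\|\nabla^jf\|_1^2\le M^{O(1)}b^{Td}\sum_{g,g'\ \mathrm{typical}}\Pr(g\mid\omega)\Pr(g'\mid\omega)\,\mathcal I(g,g'), \tag{15}$$

where

$$\mathcal I(g,g')=\int_{[0,1]^{T\times d}}\big|2\sin\pi\langle\theta,v\rangle\big|^{2j}\prod_{t,i}\big|\psi_i(\langle\theta_t,g_i-g_i'\rangle)\big|\,d\theta .$$

Here $\psi_i$ is the Fourier transform, with period one, of the law of a weight of individual $i$. For $i\in I_b$,

$$|\psi_i(\xi)|\le\min\Big\{1,\ \frac{2}{1+b\|\xi\|_{\mathbb T}}\Big\}.$$

The same bound holds for $i\in I_a$ with $a$ in place of $b$.

Call $u\in\mathcal D$ *frequent* in a class if $g_i-g_i'=u$ for at least eight members of that class. Let $\Gamma_1$ be generated by the differences frequent in $I_b$. Let $\Gamma_2$ be generated by those frequent in either class. Denote their ranks by $k_1\le k_2$. We will use the fact that, for linearly independent integer vectors $u$ and uniform $\theta$, the variables $\langle\theta_t,u\rangle$ are independent and uniform modulo one.

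*Case 1: $\Gamma_1=\mathbb Z^d$.* Each standard basis vector is an integer combination of the differences frequent in $I_b$. The coefficients can be chosen bounded, since $\mathcal D$ has finitely many subsets. Hence

$$\big|2\sin\pi\langle\theta,v\rangle\big|\le\frac{CM}{J}\prod_{t}\ \prod_{u\text{ frequent in }I_b}\big(1+b\|\langle\theta_t,u\rangle\|_{\mathbb T}\big).$$

For each pair $(t,u)$, the integrand has at least eight decaying factors. At most six are needed to cancel the $2j$-th power of this product. Keep two more for each $t$ and each of $d$ linearly independent frequent differences. Since $\int_0^1(1+b\|\xi\|_{\mathbb T})^{-2}d\xi\le2/b$, we get

$$\mathcal I(g,g')\le C(M/J)^{2j}b^{-Td}.$$

These pairs contribute at most $M^{O(1)}J^{-2j}$ to (15).

*Case 2: $\Gamma_1\ne\mathbb Z^d$.* Choose $k_1$ linearly independent differences frequent in $I_b$. Extend them by $k_2-k_1$ differences frequent in $I_a$. Bounding the sine by one and integrating as before gives

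$$b^{Td}\,\mathcal I(g,g')\le Cb^{T(d-k_1)}a^{-T(k_2-k_1)}
\le Ce^{M[(r_b-r_a)(d-k_1)+r_a(d-k_2)]}. \tag{16}$$

Apart from at most $14|\mathcal D|$ indices, $g_i'\in g_i+\Gamma_1$ on $I_b$ and $g_i'\in g_i+\Gamma_2$ on $I_a$. There are $M^{O(1)}$ choices for the exceptional indices, and omitting them changes the products in (13) by a bounded factor. So, for typical $g$, the probability that $g'$ produces a given pair $(\Gamma_1,\Gamma_2)$ is at most

$$M^{O(1)}e^{-M(\rho H_{\Gamma_1}+\lambda H_{\Gamma_2}-2\delta)}. \tag{17}$$

If $k_1=d$, the product of (16) and (17) has exponential rate at most $2\delta-\rho\eta<0$. If $k_1<d$, its rate is at most

$$(r_b-r_a-\rho\mu)(d-k_1)+(r_a-\lambda\mu)(d-k_2)+2\delta
\le(r_b-\sigma\mu)(d-k_1)+2\delta<0 .$$

Here we used $r_a\ge\lambda\mu$ and $k_2\ge k_1$. These rates do not depend on $T$.

Together, the two cases show that

$$\mathbb E\|\nabla^jf\|_1^2\le M^{O(1)}\big(J^{-2j}+e^{-cM}\big).$$

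Let $c$ be the smaller of the constants here and in (14). For $T\ge6(r_b-r_a)/c$ we have $e^{-cM}\le CJ^{-6}$. Therefore $\mathbb E\|\nabla^jf\|_1\le M^{O(1)}J^{-j}$ for $j=2,3$. Lemma 7 in the appendix now gives

$$\mathbb E\,\mathsf d^2\big(f,f(\cdot+v)\big)\le M^{O(1)}J^{-2}.$$

The result follows from (14) and the triangle inequality for $\mathsf d$. ∎

We can now complete the construction. Suppose that $\sigma>\rho^*$, choose

$$\mu_+<r_a<r_b<\sigma\mu_-,$$

and take $T$ large. Identify $\Lambda$ with $\mathbb Z^d$, and apply Lemma 4 with $\mu=\mu_-$ and no side information.

For joint leakage, $W=BZ$, and two values $x,x'$ of $X$ differ in the observation by the shift $A(x-x')$. For individual leakage, $W=BZ+AX-A_iX_i$, and two values $x_i,x_i'$ of $X_i$ differ by the shift $A_i(x_i-x_i')$. In both cases the shift is independent of the weights in $W$ and has entries bounded by $CMa$. Lemma 8 in the appendix shows that the expected leakage is at most $M^{O(1)}J^{-2}$.

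Read each mixture at depth $n_t=M(M+K)^2b^2$. After undoing the normalization and subtracting $BZ$, Alice sees the integer matrix $AX$ in Gaussian noise of variance at most $1/M$ per entry. Rounding recovers $AX$ except with probability $2TLe^{-M/8}$, and Lemma 3 then recovers $X$. For large $T$, the expected error is at most $CJ^{-2}$.

Some choice of the weights therefore has

$$\text{error}+\text{leakage}\le M^{O(1)}e^{-2(r_b-r_a)M/T},
\qquad n\le M^{O(1)}e^{2r_bM/T}.$$

For a suitable $M=(1+o(1))\,T\log(1/\epsilon)/(2(r_b-r_a))$, this is an $\epsilon$-scheme with

$$n\le\epsilon^{-r_b/(r_b-r_a)-o(1)}.$$

Letting $r_a\downarrow\mu_+$ and $r_b\uparrow\sigma\mu_-$ completes the proofs of Theorems 1 and 2. ∎

## VII. Proof of Theorem 3

Let $\bar h>0$ be the entropy rate of the chain, and extend the chain to all integer positions. We apply the preceding construction to windows of fixed length. The following lemma shows that, on a long window, both entropies per dimension are close to $\bar h$.

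**Lemma 5.** *Fix $\delta>0$. Let $G=(G_1,\dots,G_w)$ and $\Omega=(G_0,G_{w+1})$. If $w$ is large enough, then every subspace $V\subseteq\mathbb R^w$ satisfies*

$$H(G\mid G/V)\le(\bar h+\delta)\dim V,\qquad H(G/V\mid\Omega)\ge(\bar h-\delta)(w-\dim V).$$

*Proof.* For the first bound, let $k=\dim V\ge1$. Order the sites outward from any site $s$. The chain and its reversal have the same entropy rate, so Lemma 6 with side information $G_s$ gives

$$H(G\mid G/V)\le H(G_s\mid G/V)+k\bar h .$$

This suffices if $k\ge k_0=\lceil\log2/\delta\rceil$.

Otherwise, $V$ contains at most $3^{k_0}$ vectors from $\{0,\pm1\}^w$. Call such a vector short if its support has size less than $\sqrt w$, and long otherwise. For large $w$, we can choose $s$ outside the supports of all short vectors. Then $G/V$ determines $G_s$ unless $G+u\in\{0,1\}^w$ for some long $u$. Each such event prescribes at least $\sqrt w$ sites. Their union has probability at most $3^{k_0}(1-p_0)^{\sqrt w}$, where $p_0$ is the smallest transition probability. By Fano's inequality, $H(G_s\mid G/V)\le\delta$ for large $w$.

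For the second bound, let $\ell=w-\dim V\ge1$. Lemma 6 gives $H(G/V)\ge\ell\bar h$, so $H(G/V\mid\Omega)\ge\ell\bar h-\log4$. This suffices if $\ell\ge\ell_0=\lceil\log4/\delta\rceil$. Otherwise, represent $G/V$ by $\ell$ linearly independent linear forms.

Suppose that one form involves at least $\sqrt w$ sites. At least half of these sites have the same parity. Given all other sites, they are independent bits whose probabilities are bounded away from zero and one. By the Kolmogorov–Rogozin inequality [11], a linear combination of $m$ such bits with nonzero coefficients has all atoms at most $C/\sqrt m$. Hence $H(G/V\mid\Omega)\ge\frac14\log w-C$, which exceeds $\ell_0\bar h$ for large $w$.

In the remaining case, the forms together involve fewer than $\ell_0\sqrt w$ sites. They therefore avoid an interval of length at least $\sqrt w/(2\ell_0)$. Delete this interval. Order the sites on its left from left to right, and then the sites on its right from right to left.

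By the Markov property, conditioning a site $s$ on $\Omega$ and the earlier sites amounts to conditioning on one neighbor and one site $s'$ across the deleted interval. Its conditional entropy is thus at least $\bar h-I(G_s;G_{s'})$. This exceeds $\bar h-\delta$ for large $w$, and Lemma 6 completes the proof. ∎

Since $\sigma>1$, we can choose $\delta$ and rates with

$$\bar h+\delta<r_a<r_b<\sigma(\bar h-\delta).$$

Fix $w$ from Lemma 5, and use the scheme of Section VI with $T$ large. For $L\ge w$, cover the genome by at most $L$ windows of length $w$. Applying Lemma 3 to each window shows that the expected error, including rounding, is at most $CLe^{-cM}$.

For privacy, write a shift $v\in\mathbb Z^{T\times L}$ as the sum of $L$ shifts, each supported on one locus. For each of them, choose a window containing that locus. Reveal, outside this window, the genomes of all individuals who contribute to $W$. This can only increase the Hellinger distance.

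The conditional law inside the window depends only on the two boundary sites, and has support $\{0,1\}^w$. Lemma 4 therefore applies with $\mu=\bar h-\delta$. By the triangle inequality, the expected squared distance for the full shift is at most $L^2M^{O(1)}J^{-2}$. By Lemma 8, the expected leakage is at most $L^3M^{O(1)}J^{-2}$. Taking $M$ to be a large multiple of $\log(L/\epsilon)$ proves the first statement.

For the second statement, Shannon's key-length argument and Fano's inequality give

$$I(X;R)\ge H(X)-H(X\mid R,Z)-H(Z)
\ge M\big[(1-\rho)L\bar h-(h_2(\epsilon)+\epsilon L)\log2\big].$$

If $\rho<1$ and $\epsilon$ is small, this exceeds $\epsilon M$ for every $L$. ∎

## VIII. Discussion

### A. Assumptions on the Sequencing Model

Gaussian read noise is an approximation also used in [2], [3]. For binary genotypes, our construction works equally well with binomial reads and a known flip probability below $1/2$. Hoeffding's inequality then replaces the Gaussian tail bound in the rounding step.

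When leakage is measured on $Y$, the converse in Theorem 1 holds for any read model that depends on the genomes only through $Y$. Indeed, a sufficiently deep Gaussian reading determines $Y$ with arbitrarily small error. The coverage converse is proved only for Gaussian noise.

As in [1], we assume that the proportions can be realized exactly. We also assume that reads report individual loci, and do not reveal which alleles lie on the same molecule.

### B. Assumptions on the Privacy Mechanism

We assume that the laboratory knows the scheme. Choosing it secretly from a distribution of entropy $H_0$ reduces the total joint leakage by at most $H_0$. For example, relabeling the clients hides at most $\log M$ nats per client, regardless of the length of the genome.

Individual privacy saves one noise individual per client because the clients mask one another. It therefore relies on the laboratory not learning the other clients' genomes. Joint privacy does not rely on this.

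### C. Concluding Remarks

For a fixed genome distribution, the single number $\mu_+/\mu_-$ determines both the noise threshold and the coverage exponent. Rare alleles and nearly deterministic relations between loci can make this number large, and no choice of proportions avoids the cost.

Our results are asymptotic, and the weights are chosen at random. It remains open to find explicit weights with the same exponent, to determine the least leakage below the threshold, and to find the optimal coverage in the setting of Theorem 3.

## Appendix: Auxiliary Lemmas

**Lemma 6.** *Let $(G,\Omega)$ be finite-valued with $G\in\mathbb R^w$. Fix an order of the coordinates and put $h_s=H(G_s\mid G_{<s},\Omega)$. For every subspace $V$, there is a set $S$ of $\dim V$ coordinates such that*

$$H(G\mid G/V,\Omega)\le\sum_{s\in S}h_s,\qquad H(G/V\mid\Omega)\ge\sum_{s\notin S}h_s .$$

*Proof.* Let $S$ consist of the positions that are the first nonzero coordinate of some vector in $V$. Row reduction shows that $|S|=\dim V$. For $s\notin S$, the value $G_s$ is determined by $G/V$ and $G_{<s}$. The chain rule gives the first inequality. Subtracting it from $H(G\mid\Omega)=\sum_sh_s$ gives the second. ∎

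The next lemma is a discrete, summed form of Glaeser's inequality for nonnegative functions [12].

**Lemma 7.** *Let $f\ge0$ be a function on a lattice with $\|f\|_1\le1$, and let $\nabla f=f(\cdot+v)-f$. For every integer $J\ge1$,*

$$\mathsf d^2\big(f,f(\cdot+v)\big)\le9\big(J^{-2}+\|\nabla^2f\|_1+2J\|\nabla^3f\|_1\big).$$

*Proof.* Fix a lattice point $w$ and put

$$q(w)=\frac{f(w)}{J^2}+\max_{|i|\le J}|\nabla^2f(w+iv)| .$$

For $1\le j\le J$, summing second differences gives

$$|f(w\pm jv)-f(w)\mp j\nabla f(w)|\le j^2q(w).$$

Since $f(w\pm jv)\ge0$, it follows that

$$|\nabla f(w)|\le f(w)/j+j\,q(w).$$

If $f(w)\le q(w)$, take $j=1$ to obtain $|\nabla f(w)|\le2q(w)$. Otherwise, take $j=\lceil\sqrt{f(w)/q(w)}\,\rceil\le J$ to obtain $|\nabla f(w)|^2/f(w)\le9q(w)$. In either case,

$$\big(\sqrt{f(w+v)}-\sqrt{f(w)}\big)^2\le9q(w).$$

The maximum in the definition of $q(w)$ is at most

$$|\nabla^2f(w)|+\sum_{i=-J}^{J-1}|\nabla^3f(w+iv)| .$$

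Summing over $w$ proves the lemma. ∎

The last lemma is a standard comparison of relative entropy with Hellinger distance; see [13].

**Lemma 8.** *Let $S$ take each of its values with probability at least $p_0>0$, and let $S'$ be an independent copy. If $Q_s$ is the law of a discrete variable $Y$ given $S=s$, then*

$$I(S;Y)\le C\big(1+\log(1/p_0)\big)\,\mathbb E\,\mathsf d^2(Q_S,Q_{S'})$$

*for an absolute constant $C$.*

*Proof.* Let $\bar Q$ be the law of $Y$, so that $Q_s/\bar Q\le1/p_0$. For $u\ge0$,

$$u\log u-u+1\le C(1+\log^+u)(\sqrt u-1)^2 .$$

Substituting $u=Q_s/\bar Q$ and summing against $\bar Q$ gives

$$D(Q_s\|\bar Q)\le C\big(1+\log(1/p_0)\big)\,\mathsf d^2(Q_s,\bar Q).$$

Average over $s$ and use the convexity of $\mathsf d^2$ in its second argument. ∎
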